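# Dimensions of the Hölder singularities of symmetric Lévy moving averages with a general kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider moving averages driven by a symmetric pure jump Lévy process of infinite activity. The kernel and the paths are assumed càdlàg, but the number and shape of the singularities of the kernel are unrestricted. We compute the Hausdorff dimension of the set of times at which the pointwise Hölder exponent is at most $h$. The formula also holds for all symmetric non-Gaussian stable processes with stationary increments and Hölder paths. For these, if the typical exponent is finite, the multifractal spectrum up to that exponent is the inverse of one scaling function. We find all scaling functions that occur, and decide exactly which of them rule out points smoother than typical. The growth exponents of the power variations do not determine the scaling function, whereas a variation taken with respect to Hausdorff content does.

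## 1 Introduction

Much of the interest in high frequency statistics comes from the information they carry about the roughness of paths. For processes driven by jumps the roughness changes from one instant to the next. It is described by the multifractal spectrum, which assigns to each $h$ the Hausdorff dimension of the set of times with Hölder exponent $h$. In turbulence this spectrum has been inferred from the growth of power variations since the work of Frisch and Parisi [11].

This article concerns the stationary increments Lévy moving averages
$$X_t=\int_{\mathbb R}\big(g(t-u)-g_0(-u)\big)\,dL_u,\qquad t\in\mathbb R.\tag{1.1}$$
Here $L$ is a symmetric Lévy process with Lévy measure $\nu$ and no Gaussian part. The functions $g,g_0$ vanish on $(-\infty,0)$ and are such that the integral exists. For $k\in\mathbb N$ the increments and the power variation are
$$\Delta^k_rf(u)=\sum_{j=0}^k(-1)^j\binom kjf(u-jr),\qquad V(X,p;k)_n=\sum_{i=k}^n\big|\Delta^k_{1/n}X(i/n)\big|^p .$$
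Limit theorems for $V(X,p;k)_n$ were obtained in [4] for kernels with one singularity at the origin. Ljungdahl and Podolskij [14], following the Brownian case [12], allowed finitely many singularities $g(t)\sim c_z|t-\theta_z|^{\alpha_z}$. In the regime they study, each jump of $L$ reappears after the delays $\theta_z$, and only the smallest of the powers $\alpha_z$ affects the limit.

Thus the singularities of $X$ are superposed random translates of those of $g$. We ask which path regularity results from a general kernel, whose singular set may be a fractal or a whole interval, and whether power variations detect it.

Recall that the pointwise Hölder exponent $h_f(t)$ is the supremum of all $h$ such that $|f(u)-P(u)|\le C|u-t|^h$ near $t$ for some polynomial $P$. Jaffard [13] determined the spectrum of Lévy processes; see also [7]. For moving averages the closest earlier result is the following.

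**Theorem 1.1** (Balança [3, Corollary 3]). *Let $L$ be symmetric $\beta$-stable and $g(t)=g_0(t)=t_+^\alpha$, where $\beta\in(1,2)$, $\alpha>0$ and $\alpha+1/\beta<1$. Almost surely $h_X$ takes its values in $[\alpha,\alpha+1/\beta]$, and $\dim\{t:h_X(t)=h\}=\beta(h-\alpha)$ for all $h$ in this interval.*

Related results are known for fractional Lévy processes [3] and for Volterra processes whose kernel is singular only on the diagonal [16]. In these models a jump produces one singularity of a prescribed shape.

We remove this restriction. For every càdlàg kernel and every $\nu$ of infinite mass such that $X$ is càdlàg, we compute $\dim\{h_X\le h\}$. For stable processes with Hölder paths the answer is the inverse of an explicit scaling function, and neither a moving average structure nor self-similarity is needed. In that setting we classify the resulting spectra and find the exact condition on the scaling function under which no further exponents can occur. For non-stable drivers, or when that condition fails, we do not compute the dimension of the sets of points smoother than typical.

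Several ideas come from earlier work. The reduction to a Poisson covering problem goes back to [13]. Feng, Järvenpää, Järvenpää and Suomala [10] discovered that Hausdorff content governs the dimension of random covering sets with general generators. Our lower bound adapts the energy method of Persson [17] and the large intersection classes of Falconer [9]. The additional difficulty here is that infinitely many translates of a possibly nowhere smooth kernel overlap at each time, so that they may accumulate or cancel.

Section 2 contains the statements and Section 3 the proofs.

## 2 Main results

Fix $k\in\mathbb N$. For a càdlàg function $f$ put
$$O_\rho f(t)=\sup\big\{|\Delta_r^kf(u)|:\ r>0,\ [u-kr,u]\subset(t-\rho,t+\rho)\big\},\qquad N_hf(t)=\sup_{j\ge0}2^{jh}O_{2^{-j}}f(t).$$
By Whitney's theorem [19], $O_\rho f(t)$ is comparable to the uniform distance on $(t-\rho,t+\rho)$ between $f$ and the polynomials of degree less than $k$. A standard consequence is that
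$$h_f(t)\wedge k=\sup\{h\in[0,k):N_hf(t)<\infty\}.\tag{2.1}$$
From now on $h_f(t)$ denotes this truncated exponent. Nothing is lost, since $k$ is arbitrary.

For $s\in(0,1]$, the Hausdorff content $\mathcal H^s_\infty(A)$ is the infimum of $\sum|I_i|^s$ over countable covers of $A$ by intervals. Thus $\mathcal H^1_\infty$ is Lebesgue measure. We set $\mathcal H^0_\infty(A)=\mathbf 1_{\{A\ne\emptyset\}}$ and $\dim\emptyset=0$. For $F\ge0$ we use the Choquet integral
$$\int_AF\,d\mathcal H^s_\infty=\int_0^\infty\mathcal H^s_\infty(A\cap\{F>y\})\,dy .$$
We work under one of two conditions.

**Assumption (C):** The process $X$ is given by (1.1), $\nu(\mathbb R)=\infty$, and both $g$ and the paths of $X$ are càdlàg.

**Assumption (S):** The process $X$ is symmetric $\beta$-stable with $\beta\in(0,2)$ and has stationary increments. Its paths are locally Hölder continuous of some order $a>0$.

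A Hölder kernel with compact support always gives Hölder paths. Indeed, given the times and absolute sizes of the jumps, the increments are sub-Gaussian and Kolmogorov's criterion applies.

Under either assumption we may write
$$X_t-X_0=\sum_m\varepsilon_mf_m(t)\quad\text{almost surely for each }t.\tag{2.2}$$
Here $(f_m)$ is a Poisson process of nonzero càdlàg functions with a $\sigma$-finite intensity $Q$, and the $\varepsilon_m$ are independent symmetric signs, independent of $(f_m)$. Under (C), $Q$ is the image of $du\,\nu(dx)$ under $(u,x)\mapsto|x|\,(g(\cdot-u)-g(-u))$. Under (S), $Q$ is the Lévy measure on path space (see [18]), and $Q(yB)=y^{-\beta}Q(B)$ for $y>0$. In both cases:

- **(Q1)** $Q$ is invariant under the shifts $S_uf=f(\cdot+u)-f(u)$.
- **(Q2)** Every measurable cone, that is, every set invariant under multiplication by positive numbers, has $Q$-measure $0$ or $\infty$.

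We shall see that $h_X(0)$ is almost surely a constant $H\in[0,k]$, which we call the typical exponent. Define
$$\Lambda(h,s,K)=\int\mathcal H^s_\infty\big(\{t\in(0,1):N_hf(t)>K\}\big)\,Q(df).$$
Under (C) this reads
$$\Lambda(h,s,K)=\iint\mathcal H^s_\infty\big(\{t\in(u,u+1):|x|\,N_hg(t)>K\}\big)\,du\,\nu(dx).$$
Put $D(h)=1$ for $h\ge H$. For $0\le h<H$ put
$$D(h)=\inf\{s\in(0,1]:\ \Lambda(h',s,K)<\infty\text{ for some }h'\in(h,k),\ K<\infty\},$$
with $\inf\emptyset=1$.

**Theorem 2.1.** *Suppose that (C) or (S) holds.*

*(i) Almost surely, for all $h\in[0,k)$ and all nonempty open intervals $I$,*
$$\dim\{t\in I:h_X(t)\le h\}=D(h).$$
*The set $\{t\in I:h_X(t)=h\}$ has the same dimension if $h=H$, or if $D(h')<D(h)$ for all $h'<h$.*

*(ii) If the paths are locally Hölder of some order $a>0$, then $H$ is the supremum of those $h\in[0,k)$ for which $\Lambda(h,1,K)<\infty$ for some $K$ and*
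$$\sup_{0<r\le1}\int\big(r^{-2h}|\Delta_r^kf(0)|^2\wedge1\big)\,Q(df)<\infty.\tag{2.3}$$

**Remark 2.2** (Toy example). Take $g=\mathbf 1_{[0,1)}$ and $g_0=0$, so that $X_t=L_t-L_{t-1}$. For small $x$ the set $\{|x|N_hg>K\}$ consists of two intervals with length of order $|x|^{1/h}$. Hence $D(h)=\beta h$ for $h<H$, where $\beta$ is the Blumenthal–Getoor index of $L$. This agrees with [13].

In the stable case one scale at a time suffices. Under (S) define
$$J(\rho,s)=\int\mathcal H^s_\infty\big(\{t\in(0,1):O_\rho f(t)>1\}\big)\,Q(df),\qquad \tau(s)=\liminf_{\rho\downarrow0}\frac{\log J(\rho,s)}{\log\rho}$$
for $s\in[0,1]$. We call $\tau$ the *scaling function*. For a stable moving average with a compactly supported kernel, integration over $x$ and $u$ gives
$$J(\rho,s)\asymp\int_{\mathbb R}(O_\rho g)^\beta\,d\mathcal H^s_\infty,\qquad \rho\le1.\tag{2.4}$$
So $J$ is a $\beta$-variation of the kernel, measured in dimension $s$. We also need the local Lipschitz constant of $\tau$ at $1$,
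$$\kappa=\lim_{r\uparrow1}\ \sup_{r\le s<s'\le1}\frac{\tau(s')-\tau(s)}{s'-s}.$$

**Theorem 2.3.** *Suppose that (S) holds and that $\tau(1)<k\beta$, which is equivalent to $H<k$. Then $\tau$ is nondecreasing and $1$-Lipschitz, $\alpha:=\tau(0)/\beta$ is positive, and $H=\tau(1)/\beta$. The following statements hold almost surely.*

*(i) On every nonempty open interval $I$ we have $\min_Ih_X=\alpha$ and*
$$\dim\{t\in I:h_X(t)=h\}=\max\{s\in[0,1]:\tau(s)\le\beta h\}\qquad\text{for all }h\in[\alpha,H].$$

*(ii) If $\kappa>0$, then $h_X(t)\le H/\kappa$ for all $t$. In particular, (i) gives the whole spectrum when $\kappa=1$.*

*(iii) For all $s\in[0,1]$,*
$$\liminf_{\rho\downarrow0}\frac{1}{\log\rho}\,\log\int_{(0,1)}(O_\rho X)^\beta\,d\mathcal H^s_\infty=\tau(s).$$

Parts (i) and (iii) give a multifractal formalism on $[\alpha,H]$ that is valid throughout this class. The classical procedure varies the power $p$ and takes a Legendre transform. Here one keeps the power $\beta$, varies the dimension $s$, and inverts.

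**Remark 2.4** (Fractal singular sets). Let $L$ be $\beta$-stable and let $g$ be Hölder with compact support. Let each of $\Theta_1,\dots,\Theta_l$ be a point or a central Cantor set, of dimension $d_z\in[0,1)$. Suppose that $k>\max_z\alpha_z+1/\beta$ and that, for $\rho\le1$,
$$O_\rho g(t)\le C\sum_z\rho^k\big(\rho+\operatorname{dist}(t,\Theta_z)\big)^{\alpha_z-k},\qquad O_\rho g\ge c\rho^{\alpha_z}\ \text{ on }\Theta_z .$$
The computation in Section 3.4.1 gives $\tau(s)=\min_z\big(\beta\alpha_z+(s-d_z)_+\big)$. Hence $\kappa=1$, and the whole spectrum is
$$\max_{z:\,\alpha_z\le h}\big(d_z+\beta(h-\alpha_z)\big),\qquad \min_z\alpha_z\le h\le\min_z\Big(\alpha_z+\frac{1-d_z}\beta\Big).$$
For isolated singularities only the smallest power matters, as in [14]. For general singular sets a larger power can matter too, and it can produce a jump of the spectrum.

Our last result shows that Theorem 2.3 lists all constraints on $\tau$, and that the condition $\kappa=1$ is exact.

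**Theorem 2.5.** *Let $L$ be symmetric $\beta$-stable with $\beta\in(0,2)$, and let $g_0=0$. Let $\tau:[0,1]\to(0,k\beta)$ be any nondecreasing $1$-Lipschitz function, and put $H=\tau(1)/\beta$.*

*(i) There is a compactly supported Hölder kernel for which $X$ has scaling function $\tau$, almost surely $h_X\le H$ everywhere, and*
$$\frac{\log V(X,p;k)_n}{\log n}\ \xrightarrow{\ \mathbb P\ }\ \max_{0\le s\le1}\Big(s-\frac p\beta\,\tau(s)\Big)\qquad\text{for every }p>0.\tag{2.5}$$

*(ii) If $\kappa<1$, there is also a continuous kernel, with unbounded support, for which $X$ satisfies (S), has scaling function $\tau$, and almost surely has a point $t$ with $h_X(t)>H$.*

Inverting $\tau$, we see that the spectra in Theorem 2.3(i) are exactly the right-continuous functions $D:[\alpha,H]\to[0,1]$ with $D(H)=1$ for which $D(h)-\beta h$ is nondecreasing. They need not be concave or continuous. For comparison, see [1] for the spectra of random wavelet series and [8] for Lévy fields. Sufficient conditions that exclude exceptional exponents for stationary Gaussian fields are given in [2].

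The limit in (2.5) depends only on the convex minorant of $\tau$. For example, $\tau(s)=1+s/2$ and $\tau(s)=1+\min(s,1/2)$ give the same limits for all $p$. For $1\le\beta h<3/2$ their spectra are $2(\beta h-1)$ and $\beta h-1$. Hence the growth exponents of the power variations do not determine the spectrum, even for compactly supported kernels.

## 3 Proofs

The letters $c$ and $C$ stand for positive constants whose values may vary. We first bound the oscillation of $X$ by that of the largest term in (2.2), which gives the upper bound in Theorem 2.1. We then construct measures of finite energy on the singular sets. The stable case and the examples come last.

### 3.1 Preliminaries

We use three facts from geometric measure theory.

1. Every bounded Borel set $A$ carries a measure $m$ of mass at least $c\mathcal H^s_\infty(A)$ with $m(I)\le|I|^s$ for all intervals $I$ [15, Theorem 8.8]. We call $m$ a Frostman measure. Conversely, this bound on intervals implies $m(A)\le\mathcal H^s_\infty(A)$.
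2. Hausdorff content is continuous along increasing sequences of subsets of a compact interval [6].
3. For $\sigma\in(0,1)$ let $\|\mu\|_\sigma^2=\int|\hat\mu(\xi)|^2(1+|\xi|)^{\sigma-1}d\xi$. For a finite positive measure with compact support, $\|\mu\|_\sigma^2\le C\iint|t-u|^{-\sigma}\mu(dt)\mu(du)$, and the two sides are finite together. If they are finite, $\mu$ charges no Borel set of dimension less than $\sigma$ [15, Chapters 8 and 12].

By right-continuity, the supremum defining $O_\rho f$ may be restricted to rational $r$ and $u$. The sets $\{O_\rho f>y\}$ and $\{N_hf>y\}$ are open, and the event that one of them contains a given compact interval is measurable. By fact 2, their contents are measurable functions of $f$. We often use the inequality $O_\rho f(t)\le O_{\rho+|t-t'|}f(t')$.

**Lemma 3.1.** *Let $0\le s\le s'\le1$, $r>0$ and $\theta\in(0,1]$. Let $A,B$ be bounded Borel sets with $|B\cap(t-r,t+r)|\ge\theta r$ for all $t\in A$. Then*
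$$\mathcal H^s_\infty(A)\le C\theta^{-1}r^{s-s'}\mathcal H^{s'}_\infty(B).$$

*Proof.* Take a Frostman measure on $A$ and spread its mass at $t$ uniformly over $B\cap(t-r,t+r)$. The resulting measure $m'$ lives on $B$ and satisfies
$$m'(I)\le(|I|+2r)^s\min\{1,|I|/(\theta r)\}\le3\theta^{-1}r^{s-s'}|I|^{s'}.$$
Now apply the converse part of fact 1. ∎

In the next lemma $\|f\|\in[0,\infty]$ is a supremum of countably many terms of the form $c|\Delta^k_rf(u)|$.

**Lemma 3.2.**

*(i) Let $Y$ be the part of (2.2) formed by the $f_m$ in a given measurable set. Both $\mathbb P(\sup_m\|f_m\|>y)$ and $\mathbb P(\|Y\|>y)$ are at most $2\mathbb P(\|X\|>y)$. In particular, if $\|X\|<\infty$ almost surely, then $Q(\|f\|>K)<\infty$ for some $K$.*

*(ii) Conditionally on $(f_m)$, if $\limsup_m\|f_m\|=\infty$, then $\|X\|=\infty$ almost surely.*

*(iii) $\mathbb P(\|X\|<\infty)\in\{0,1\}$.*

*Proof.* (i) Condition on $(f_m)$. For any subseries $Y$, reversing the remaining signs gives a copy $X'$ of $X$ with $2\|Y\|\le\|X\|+\|X'\|$. Apply this to the given $Y$, and to the first term whose norm exceeds $y$.

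(ii) Suppose that the set $B$ of sign sequences with $\|X\|\le K$ has positive probability. Let $B_m$ be its image under reversal of the $m$th sign. Approximation by cylinder sets gives $\mathbb P(B\triangle B_m)\to0$. For large $m$ we thus have $B\cap B_m\neq\emptyset$, which forces $\|f_m\|\le K$. This is a contradiction.

(iii) If $Q(\|f\|=\infty)>0$, then (Q2) and (ii) give $\|X\|=\infty$ almost surely. Otherwise, deleting the points in a set of finite $Q$-measure does not affect the finiteness of $\|X\|$, and Kolmogorov's zero-one law applies. ∎

By (iii), $h_X(0)$ is almost surely a constant $H$. Stationarity and Fubini's theorem show that almost surely
$$h_X(t)=H\quad\text{for Lebesgue almost every }t.\tag{3.1}$$

### 3.2 Proof of Theorem 2.1

#### 3.2.1 The upper bound

**Proposition 3.3.** *Let $h<H$. Almost surely, for all large $j$ and all $t\in[0,1]$,*
$$O_{2^{-j-1}}X(t)\le Cj2^{-jh}+j\sup_mO_{2^{-j+1}}f_m(t).\tag{3.2}$$

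*Proof.* Choose $b$ with $\mathbb P(N_hX(0)>b)\le1/16$. Fix $j$ and $t$, and write $\|f\|=O_{2^{-j}}f(t)$ and $y=b2^{-jh}$. Then $\mathbb P(\|X\|>y)\le1/16$.

The number $M$ of points with $\|f_m\|>y$ is Poisson, and $\mathbb P(M\ge1)\le1/8$ by Lemma 3.2(i). Hence $\mathbb P(M>j)\le C4^{-j}$. The sum $Y$ of the other terms satisfies $\mathbb P(\|Y\|>y)\le1/8$. We claim that
$$\mathbb P(\|Y\|>2jy)\le4^{-j}.\tag{3.3}$$

We use the classical stopping argument for bounded jumps. By monotone convergence it suffices to treat finitely many of the differences in $\|Y\|$. Give the points independent uniform labels in $[0,1]$, and let $Y(v)$ be the part of $Y$ with labels at most $v$. This is a finite-dimensional symmetric Lévy process whose jumps have norm at most $y$. Set
$$v_0=0,\qquad v_{i+1}=\inf\{v>v_i:\|Y(v)-Y(v_i)\|>y\}.$$
Lévy's inequality gives $\mathbb P(v_1\le1)\le1/4$, so $\mathbb P(v_j\le1)\le4^{-j}$ by the strong Markov property. On $\{v_j>1\}$ we have $\|Y(1)\|\le2jy$. This proves (3.3).

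Consequently $\|X\|\le2jy+j\sup_m\|f_m\|$ outside an event of probability $C4^{-j}$. By the Borel–Cantelli lemma this holds eventually at all points of $2^{-j-1}\mathbb Z\cap[0,1]$. Comparing $t$ with the nearest such point gives (3.2). ∎

**Proposition 3.4.** *Let $h<H$ and $s\in[0,1]$, and suppose that $\Lambda(h,s,K_0)<\infty$. Then $\mathcal H^s_\infty(\{h_X<h\})=0$ almost surely.*

*Proof.* Write $A(f,K)=\{t\in(0,1):N_hf(t)>K\}$. By (3.2),
$$\{h_X<h\}\cap(0,1)\subset\bigcup_mA(f_m,K)\qquad\text{for every }K.$$
The function $f\mapsto\lim_{K\to\infty}\mathcal H^s_\infty(A(f,K))$ is $Q$-integrable and invariant under positive multiplication. Its level sets above any $\delta>0$ are therefore cones of finite measure. By (Q2) it vanishes almost everywhere.

Also $\sum_m\mathcal H^s_\infty(A(f_m,K_0))$ has finite expectation. Dominated convergence gives $\sum_m\mathcal H^s_\infty(A(f_m,K))\to0$ almost surely as $K\to\infty$. This proves the claim on $(0,1)$, and stationarity extends it to $\mathbb R$. ∎

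#### 3.2.2 The lower bound

Let $\mathcal S$ be the countable set of finite sums of indicators of nondegenerate compact rational intervals, with nonnegative rational coefficients. Call an open set $U$ *$\sigma$-full* if, for every $\varphi\in\mathcal S$,
$$\inf\{\|\varphi-\chi\|_\sigma:\ \chi\in\mathcal S,\ \operatorname{supp}\chi\subset U\cap\operatorname{supp}\varphi\}=0.\tag{3.4}$$
For the random open sets below this is a measurable event.

The infimum in (3.4) is unchanged if $\chi$ ranges over all finite positive measures concentrated on $U\cap\operatorname{supp}\varphi$. Indeed, such a measure of finite norm has no atoms, so it lives on the interior of that set. Its restrictions to compact sets exhausting the interior converge to it in energy. Each restriction can be mollified and then approximated in $L^2$ by step functions.

**Lemma 3.5.** *Let $d\in(0,1]$, and let $U_1,U_2,\dots$ be $\sigma$-full for all $\sigma<d$. Given $\varphi\in\mathcal S$, $\sigma_0<d$ and $\epsilon>0$, there is a finite positive measure $\mu$ on $\operatorname{supp}\varphi\cap\bigcap_nU_n$ with $\|\mu-\varphi\|_{\sigma_0}\le\epsilon$ and $\|\mu\|_\sigma<\infty$ for all $\sigma<d$.*

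*Proof.* Take $\sigma_0\le\sigma_n\uparrow d$ and $\varphi_0=\varphi$. Choose successively $\varphi_n\in\mathcal S$ with support in $U_n\cap\operatorname{supp}\varphi_{n-1}$ and $\|\varphi_n-\varphi_{n-1}\|_{\sigma_n}\le\epsilon2^{-n}$. The norms increase with $\sigma$, so the sequence is Cauchy for every $\sigma<d$. Its limit is a positive distribution, hence a measure, supported in $\bigcap_n\operatorname{supp}\varphi_n$. ∎

**Proposition 3.6.** *Let $s\in(0,1]$, and suppose that $\Lambda(h,s,K)=\infty$ for all $K$. Almost surely $\{N_hX>K\}$ is $\sigma$-full for all $K$ and all $\sigma<s$.*

*Proof. Step 1: the individual terms.* We show that each $W_n=\bigcup_{m\ge n}\{N_hf_m>n\}$ is almost surely $\sigma$-full.

Let $F_q(f)$ be the union of the closed dyadic intervals of length $2^{-q}$ contained in $A(f,n)$. For each of its finitely many possible values fix a Frostman measure of exponent $s$. Take sets $B_q$ of finite $Q$-measure increasing to the whole space. Let $m_f$ be the chosen measure on $F_q(f)$ if $f\in B_q$, and zero otherwise. Fact 2 and monotone convergence give
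$$Z_q:=\int m_f(\mathbb R)\,Q(df)<\infty,\qquad Z_q\to\infty\quad\text{as }q\to\infty.$$

Average over shifts by putting $M_f(E)=\int_{\mathbb R}m_{S_uf}(E-u)\,du$. The measure $M_f$ is concentrated on $\{N_hf>n\}$. Moreover,
$$M_f(I)\le(1+|I|)|I|^s\quad\text{for intervals }I,\qquad\int M_f(E)\,Q(df)=Z_q|E|,$$
where the identity uses (Q1).

Fix $\varphi\in\mathcal S$. Since $\sigma<s$, the first bound shows that the potential $\int|t-u|^{-\sigma}\varphi(u)M_f(du)$ is bounded uniformly in $t$, $f$ and $q$. Hence
$$\|\varphi M_f\|_\sigma^2\le C\int\varphi\,dM_f\le C.\tag{3.5}$$
The random measure $\mu_q=Z_q^{-1}\sum_m\varphi M_{f_m}$ has mean $\varphi(t)\,dt$. Apply the variance formula for Poisson sums to its Fourier transform. With (3.5) this gives
$$\mathbb E\|\mu_q-\varphi\|_\sigma^2=Z_q^{-2}\int\|\varphi M_f\|^2_\sigma\,Q(df)\le C/Z_q\to0 .$$
Deleting the terms with $m<n$ changes $\mu_q$ by at most $Cn/Z_q$ in norm, and leaves a measure on $W_n\cap\operatorname{supp}\varphi$. Along an almost surely convergent subsequence we obtain (3.4) for $W_n$.

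*Step 2: absence of cancellation.* Condition on $(f_m)$, and fix $\varphi$, $\sigma$ and $\epsilon$. Lemma 3.5 gives a measure $\mu$ on $\operatorname{supp}\varphi\cap\bigcap_nW_n$ with $\|\mu-\varphi\|_\sigma\le\epsilon$. This measure does not depend on the signs.

For $t\in\bigcap_nW_n$ we have $\limsup_mN_hf_m(t)=\infty$. By Lemma 3.2(ii), $N_hX(t)=\infty$ almost surely. By Fubini's theorem, $\mu$ is almost surely concentrated on $\{N_hX=\infty\}$. Thus the infimum (3.4) for $U=\{N_hX>K\}$ is at most $\epsilon$. Countably many choices of $\varphi,\sigma,\epsilon$ suffice. ∎

#### 3.2.3 Conclusion

For $h\ge H$, part (i) follows from (3.1). Let $h<H$. We work on the event where Propositions 3.4 and 3.6 hold for all rational parameters that satisfy their hypotheses.

The function $\Lambda$ increases in $h$ and decreases in $s$. For rational $s\in(D(h),1)$ there is therefore a rational $h'\in(h,H)$ with $\Lambda(h',s,K)<\infty$ for some $K$. Proposition 3.4 gives $\dim\{h_X\le h\}\le s$.

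Suppose now that $d=D(h)>0$. For rational $h'\in(h,k)$ and $K\in\mathbb N$, the sets $\{N_{h'}X>K\}$ are $\sigma$-full for all $\sigma<d$. Their intersection is $\{h_X\le h\}$. Lemma 3.5 provides a nonzero measure on $I\cap\{h_X\le h\}$ that charges no set of dimension less than $d$. This proves the lower bound.

If $D(h')<d$ for all $h'<h$, this measure does not charge $\{h_X<h\}$. It then lives on $\{h_X=h\}$, and part (i) is proved.

For part (ii), note that $\Lambda(h,1,K)=Q(N_hf(0)>K)$. If $h<H$, this is finite for some $K$ by Lemma 3.2(i). The infinitely divisible variables $r^{-h}\Delta_r^kX(0)$, $r\le1$, are then tight, which implies (2.3).

Conversely, assume both conditions. Only finitely many points have $N_hf_m(0)>K$, and by (Q2) these values are finite. Let $Y$ be the sum of the other terms.

Take $\rho=2^{-j}$ with $j\ge1$, and $[u-kr,u]\subset(-\rho,\rho)$. The Lévy measure of $\rho^{-h}\Delta_r^kY(u)$ is symmetric and supported in $[-K,K]$. Its second moment is bounded by (2.3). Therefore
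$$\mathbb E\exp|\rho^{-h}\Delta_r^kY(u)|\le C.$$

Fix an integer $M\ge\max(2,k/a)$. By the Borel–Cantelli lemma, for large $j$ we have $|\Delta_r^kX(u)|\le2j^2\rho^h$ for all such pairs $(r,u)$ in the grid $\rho^M\mathbb Z^2$. Hölder continuity then gives $O_{\rho/2}X(0)\le3j^2\rho^h$ eventually. Hence $H\ge h$. ∎

### 3.3 Proof of Theorem 2.3

#### 3.3.1 The spectrum on $[\alpha,H]$

Lemma 3.2(i) and homogeneity of $Q$ show that $J$ is finite. It increases in $\rho$ and decreases in $s$, so $\tau$ is nondecreasing.

The $\rho$-neighbourhood of $\{O_\rho f>1\}$ lies in $\{O_{2\rho}f>1\}$. Lemma 3.1 and (Q1) thus give $J(\rho,s)\le C\rho^{s-s'}J(2\rho,s')$ for $s<s'$. Hence $\tau(s')\le\tau(s)+s'-s$.

By homogeneity,
$$\sup_j2^{j\beta h}J(2^{-j},s)\le K^\beta\Lambda(h,s,K)\le\sum_j2^{j\beta h}J(2^{-j},s).$$
So $\Lambda(h,s,K)$ is finite if $\beta h<\tau(s)$ and infinite if $\beta h>\tau(s)$. The integral in (2.3) equals
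$$Cr^{-\beta h}Q(|\Delta_r^kf(0)|>1)\le Cr^{-\beta h}J((k+1)r,1).$$
Theorem 2.1(ii) now gives $H=\min(\tau(1)/\beta,k)$.

It follows that $D(h)=0$ for $h<\alpha$ and
$$D(h)=\max\{s:\tau(s)\le\beta h\},\qquad h\in[\alpha,H].$$
Since $\tau(D(h))=\beta h$, the function $D$ is strictly increasing on $[\alpha,H]$.

Proposition 3.4 with $s=0$ shows that $h_X\ge\alpha$ everywhere. For $h\in(\alpha,k)$, Proposition 3.6 with small $s>0$ shows that the open sets $\{N_hX>K\}$ are dense. By Baire's theorem $\{h_X=\alpha\}$ is dense. In particular $\alpha>0$, because the paths are Hölder. Part (i) now follows from Theorem 2.1(i).

#### 3.3.2 Smoother points

A point can only be smoother than typical if many terms cancel on a whole neighbourhood of it. The next lemma excludes this when their oscillations are sparse.

**Lemma 3.7.** *Assume (S), and let $h>0$ and $\gamma\in(0,1)$. Put $R=\rho^\gamma$ and*
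$$G=G(\rho,\theta)=\big\{f:\ O_\rho f(0)>1,\ \ |\{t\in(-R,R):O_\rho f(t)>\theta\}|\le\theta R\big\}.$$
*Suppose that for every $\theta\in(0,1)$ there are arbitrarily small $\rho$ with $Q(G)\ge\rho^{\beta h}$. Then almost surely $h_X\le h/\gamma$ everywhere.*

*Proof.* Fix $\epsilon\in(0,1)$, an integer $M>2/\epsilon$ and $\theta=1/(4M^2)$. Take $\rho$ as in the hypothesis, and note that $Q(G)<\infty$.

Let $t_1,\dots,t_M$ be independent and uniform on $(0,R)$. For fixed $i$ and $f\in G$, the probability that $O_\rho f(t_l-t_i)>\theta$ for some $l\ne i$ is at most $M\theta$. Since $2M^2\theta<1$, Markov's inequality lets us fix the points so that, for every $i$, this happens on at most half of the $Q$-mass of $G$.

Write $\|f\|_i=O_\rho f(t_i)$. The cones
$$G_i=\{f:\|f\|_i>0,\ \|f\|_l\le\theta\|f\|_i\text{ for all }l\ne i\}$$
are disjoint, and (Q1) gives $Q(G_i\cap\{\|f\|_i>1\})\ge\rho^{\beta h}/2$.

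Put $y=\rho^{h+\epsilon}$. By homogeneity, the set $G_i\cap\{y<\|f\|_i\le2y\}$ has finite measure at least $c\rho^{-\beta\epsilon}$. Under the normalised restriction of $Q$ to it, $\|f\|_i$ is independent of $f/\|f\|_i$ and has a density bounded by $C/y$.

Outside an event of probability $M\exp(-c\rho^{-\beta\epsilon})$, each of these $M$ sets contains a Poisson point. Select one at random from each. Write the corresponding signed term of (2.2) as $\xi_ie_i$, with $\xi_i>0$ and $\|e_i\|_i=1$. Condition on everything except $\xi=(\xi_1,\dots,\xi_M)$.

For $x\in\mathbb R^M$ we have
$$\max_i\Big\|\sum_lx_le_l\Big\|_i\ge(1-M\theta)\max_i|x_i|\ge\tfrac12\max_i|x_i| .$$
The values of $\xi$ for which $\max_i\|X\|_i\le\rho^{h+2\epsilon}$ therefore lie in a cube of side $4\rho^{h+2\epsilon}$. This cube has conditional probability at most $C\rho^{\epsilon M}$. Hence
$$\mathbb P\big(O_{2R}X(0)\le\rho^{h+2\epsilon}\big)\le C\rho^2.$$

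Take a union bound over $R\mathbb Z\cap[0,1]$ and apply the Borel–Cantelli lemma along a summable sequence of admissible $\rho$. Eventually $O_{3R}X(t)>R^{(h+2\epsilon)/\gamma}$ for all $t\in[0,1]$. Thus $h_X\le(h+2\epsilon)/\gamma$ on $[0,1]$. Let $\epsilon\downarrow0$ and use stationarity. ∎

We now prove part (ii). Let $0<\gamma<\kappa$. There are $s<s'$ arbitrarily close to $1$ with
$$\tau(s')-\gamma(s'-s)>\tau(s).\tag{3.6}$$
Fix $\theta$. For small $\rho$ put
$$A=\{t\in(0,1):O_{\rho/2}f(t)>1\},\qquad B=\{t\in(-1,2):O_\rho f(t)>\theta\}.$$
Let $A'$ consist of those $t\in A$ with $|B\cap(t-2R,t+2R)|>\theta R$. Every $u$ at distance less than $\rho/2$ from $A\setminus A'$ satisfies $S_uf\in G$. Applying Lemma 3.1 to $A'$ and to $A\setminus A'$, we get
$$\mathcal H^s_\infty(A)\le C_\theta R^{s-s'}\mathcal H^{s'}_\infty(B)+C\rho^{s-1}\big|\{u\in(-1,2):S_uf\in G\}\big| .$$
Integration with respect to $Q$ gives
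$$J(\rho/2,s)\le C_\theta\rho^{-\gamma(s'-s)}J(\rho,s')+C\rho^{s-1}Q(G).$$

Along a suitable sequence $\rho\downarrow0$ the left side is $\rho^{\tau(s)+o(1)}$. By (3.6), the first term on the right is then negligible. Hence $Q(G)\ge\rho^{\tau(s)+1-s+o(1)}$ along this sequence. Lemma 3.7 yields $h_X\le(\tau(s)+1-s)/(\beta\gamma)$ everywhere. Let $s\uparrow1$ and then $\gamma\uparrow\kappa$.

#### 3.3.3 Recovery from the path

Write $W_j=\int_{(0,1)}(O_{2^{-j}}X)^\beta\,d\mathcal H^s_\infty$. By monotonicity, and by continuity of $\tau$, it suffices to consider dyadic $\rho$ and rational $s$.

Let $0<h<h'<\tau(s)/\beta$ and $F_j=\sup_mO_{2^{-j+1}}f_m$. Since $J(1,0)<\infty$, the function $F_1$ is almost surely bounded on $(0,1)$. So $F_j\le j$ there for large $j$. Subadditivity and homogeneity give
$$\mathbb E\int_{(0,1)}(F_j\wedge j)^\beta\,d\mathcal H^s_\infty\le\int_0^{j^\beta}\min\{1,J(2^{-j+1},s)/y\}\,dy\le C2^{-j\beta h'} .$$
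By the Borel–Cantelli lemma and (3.2), $W_{j+1}\le Cj^\beta2^{-j\beta h}$ eventually. The lower limit in (iii) is therefore at least $\tau(s)$.

Suppose it were larger. Then $W_j\le2^{-j\beta h'}$ eventually, for some $\tau(s)/\beta<h<h'<k$. The contents of the sets $\{O_{2^{-j}}X>2^{-jh}\}\cap(0,1)$ would be summable, so that
$$\mathcal H^s_\infty(\{h_X<h\}\cap(0,1))=0.$$
For $s<1$, part (i) shows that this set has dimension greater than $s$. For $s=1$ it has full measure by (3.1). Both cases are contradictory. ∎

### 3.4 Proof of Theorem 2.5

Fix a nonzero smooth function $\psi$ supported in $[1/3,2/3]$.

#### 3.4.1 A kernel with prescribed scaling function

Enumerate the rationals in $(0,1)$ as $d_1,d_2,\dots$, and put $\alpha_z=\tau(d_z)/\beta$. Since $\tau$ is nondecreasing and $1$-Lipschitz,
$$\tau(s)=\inf_z\big(\beta\alpha_z+(s-d_z)_+\big).\tag{3.7}$$
Choose compact intervals $I_z\subset[1/4,1/2]$, each at positive distance from the union of the others. Let $\Theta_z$ be the central Cantor set on $I_z$ with ratio $2^{-1/d_z}$, and let $\Theta_z^r$ be its open $r$-neighbourhood. Summing over its bounded gaps $(u,u+\ell)$, define
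$$g_z(t)=\sum\ell^{\alpha_z}\psi\big((t-u)/\ell\big).$$

There are constants $K_z\ge1$ such that, for $\rho\le1$, $r\le4$ and $s\in[0,1]$,
$$O_\rho g_z(t)\le K_z\rho^k\big(\rho+\operatorname{dist}(t,\Theta_z)\big)^{\alpha_z-k},\qquad O_\rho g_z\ge K_z^{-1}\rho^{\alpha_z}\ \text{ on }\Theta_z^{\rho/2},\tag{3.8}$$
$$K_z^{-1}r^{(s-d_z)_+}\le\mathcal H^s_\infty(\Theta_z^r)\le K_zr^{(s-d_z)_+}.\tag{3.9}$$

The first bound in (3.8) follows from $|g_z^{(i)}(t)|\le C_z\operatorname{dist}(t,\Theta_z)^{\alpha_z-i}$ for $i\le k$. The second holds because the $\rho/2$-neighbourhood of any point of $\Theta_z$ contains a gap with length of order $\rho$. The upper bound in (3.9) comes from the natural covers. The lower bound follows from $\mathcal H^{d_z}_\infty(\Theta_z)>0$ and Lemma 3.1.

We may also assume that $K_z$ bounds the Hölder norm of $g_z$ of order $1\wedge(\tau(0)/\beta)$. Then
$$g=\sum_zw_zg_z,\qquad w_z=4^{-z}K_z^{-1-1/\beta},$$
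is a compactly supported Hölder kernel.

Let $p\ge\beta$, and let $0\le\gamma<pk$ satisfy $\gamma\le p\alpha_z+(s-d_z)_+$ for all $z$. Splitting according to the dyadic distance from $\Theta_z$ gives
$$\int(O_\rho g_z)^p\,d\mathcal H^s_\infty\le CK_z^{p+1}\sum_{i\ge0:\ 2^i\rho\le4}\rho^{pk}(2^i\rho)^{p(\alpha_z-k)+(s-d_z)_+}\le CK_z^{p+1}\rho^\gamma .$$
We have $O_\rho g\le\sup_z2^zw_zO_\rho g_z$, and the Choquet integral of a supremum is at most the sum of the integrals. Thus
$$\int(O_\rho g)^p\,d\mathcal H^s_\infty\le C\rho^\gamma.\tag{3.10}$$

With $p=\beta$ and (2.4) we get $J(\rho,s)\le C\rho^{\tau(s)}$. Near $I_z$ we have $g=w_zg_z$, so (3.8) and (3.9) give $J(\rho,s)\ge c_z\rho^{\beta\alpha_z+(s-d_z)_+}$ for small $\rho$. By (3.7), the scaling function is $\tau$.

Next we apply Lemma 3.7. Fix $z$, and consider the functions
$$f=x\big(g(\cdot+u)-g(u)\big),\qquad u\in\Theta_z^{\rho/2},\quad 2\le xw_zK_z^{-1}\rho^{\alpha_z}\le4 .$$
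They have $Q$-mass at least $c_z\rho^{\beta\alpha_z+1-d_z}$, and $O_\rho f(0)>1$ for small $\rho$.

Let $R=\rho^\gamma$ with any $\gamma\in(0,1)$. If $|t|<R$ and $O_\rho f(t)>\theta$, then $\operatorname{dist}(t+u,\Theta_z)\le C_{z,\theta}\rho$ by (3.8). Such $t$ form a set of measure at most $C\rho(R/\rho)^{d_z}=o(R)$. These functions therefore belong to $G$ for small $\rho$.

Lemma 3.7, with $\gamma\uparrow1$, gives $h_X\le\alpha_z+(1-d_z)/\beta$ everywhere. Letting $d_z\uparrow1$ yields $h_X\le H$.

#### 3.4.2 Its power variations

Put $\zeta(p)=\min_s(1-s+p\tau(s)/\beta)$, so that the limit in (2.5) is $1-\zeta(p)$. Then $\zeta(p)\le pH<pk$, with $\zeta(p)=pH$ for $p\le\beta$.

Let $p>\beta$. By (3.10), $\int|\Delta^k_{1/n}g(u)|^pdu\le Cn^{-\zeta(p)}$. Only jumps in $[-1,1]$ contribute to the statistic. Given their absolute sizes $y_m$, their times $T_m$ are independent and uniform.

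Set $v_m=y_m^p$ if $p\le2$, and $v_m=y_m^2(\sum_ly_l^2)^{p/2-1}$ if $p>2$. In both cases $\sum v_m<\infty$. Khintchine's inequality, followed by subadditivity or Jensen's inequality, gives
$$\mathbb E\big[|\Delta^k_{1/n}X(i/n)|^p\,\big|\,(y_m)\big]\le C\sum_mv_m\,\mathbb E|\Delta^k_{1/n}g(i/n-T_m)|^p\le Cn^{-\zeta(p)}\sum_mv_m .$$
Hence $n^{\zeta(p)-1}V(X,p;k)_n$ is tight. This is the upper bound in (2.5) for $p>\beta$. For $p\le\beta$ it follows from the power mean inequality with powers $p'\downarrow\beta$.

For the lower bound fix $z$ and $p>0$. Let $T$ and $\xi$ be the time and size of the jump of largest modulus in $[0,1/4]$. Given $T$ and all other jumps, $\xi$ has a bounded density. Moreover $\Delta^k_{1/n}X(i/n)$ is an affine function of $\xi$ with slope $b_i=\Delta^k_{1/n}g(i/n-T)$.

The set $\Theta_z$ has at least $c_zn^{d_z}$ gaps with length between $M/n$ and $C_zM/n$. If the constant $M$ is large, each contains $k+1$ consecutive points of $\mathbb Z/n-T$ in an interval where the rescaled $\psi^{(k)}$ stays away from zero. So $|b_i|\ge c_zn^{-\alpha_z}$ for at least $c_zn^{d_z}$ indices $i\in\{k,\dots,n\}$.

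For these indices, the conditional probability of $|\Delta^k_{1/n}X(i/n)|\le n^{-\alpha_z-\epsilon}$ tends to zero uniformly. By Markov's inequality, at least half of the corresponding increments exceed this level with probability tending to one. On that event
$$V(X,p;k)_n\ge c_zn^{d_z-p\alpha_z-p\epsilon}.$$
Since $\sup_z(d_z-p\alpha_z)=1-\zeta(p)$, part (i) is proved.

#### 3.4.3 A kernel with smoother points

Fix $\delta\in(\kappa,1)$. Choose $\eta>0$ so small that
$$5\eta<\delta,\qquad(\delta+3\eta)H<H-2\eta.\tag{3.11}$$
Choose $s_0\in(0,1)$ such that $\tau$ is $\delta$-Lipschitz on $[s_0,1]$ and $1-s_0<\beta\min(\eta,k-H)$.

Let $g^*$ be the kernel from part (i) for the function $\tau^*(s)=\tau(s\wedge s_0)+(s-s_0)_+$. Then $\tau^*\ge\tau$, with equality on $[0,s_0]$, and $\tau^*(1)>\tau(1)$. We will produce the values of $\tau$ on $[s_0,1]$ by rapid oscillations with slowly varying envelopes.

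Take a sequence $d_j\in[s_0,1)$, $j\ge1$, that accumulates at every point of $[s_0,1]$. Set
$$\alpha_j=\tau(d_j)/\beta\in[H-\eta,H],\qquad\lambda_j=2^{j!},\qquad\ell_j=\lambda_j^{-\delta},\qquad n_j=\lfloor\ell_j^{-d_j}\rfloor .$$
For $b,b'\in\{-1,1\}^{n_j}$ define a function supported in $[0,1]$ by
$$\phi_{j,b,b'}(t)=\lambda_j^{-\alpha_j}\cos(\lambda_jt)\sum_{i=0}^{n_j-1}(b_i-b_i')\,\psi\Big(\frac{t-i/n_j}{\ell_j}\Big),$$
and give it the weight $2^{-j}4^{-n_j}$. List these functions as $\phi_1,\phi_2,\dots$, with weights $\pi_1,\pi_2,\dots$ summing to one. Put
$$g=g^*+\sum_{q\ge1}\pi_q^{1/\beta}\phi_q(\cdot-10q).$$
This kernel is continuous and belongs to $L^\beta$. Its pieces are far apart, so their contributions to $J$ add up.

*The scaling function.* Let $\phi=\phi_{j,b,b'}$. For $\rho\le\ell_j$,
$$\int(O_\rho\phi)^\beta d\mathcal H^s_\infty\le C\lambda_j^{-\beta\alpha_j-\delta(s-d_j)_+}\min(1,\lambda_j\rho)^{k\beta}\le C\rho^{\tau(s)},$$
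because $\beta\alpha_j+\delta(s-d_j)_+\ge\tau(s)$. For $\ell_j<\rho\le1$, (3.11) bounds the integral by
$$C\lambda_j^{-\beta\alpha_j}\le C\ell_j^{\beta H}\le C\rho^{\tau(s)}.$$

Conversely, take $\rho=M/\lambda_j$ with a large constant $M$, and let $j$ be large. Differences with step $\pi/\lambda_j$ show that $O_\rho\phi\ge c\lambda_j^{-\alpha_j}$ on an interval of length $c\ell_j$ in each bump with $b_i\ne b_i'$. For at least half of the pairs $(b,b')$ there are at least $n_j/2$ such bumps.

The uniform distribution on the union of these intervals gives mass at most $C|I|^{d_j}$ to any interval $I$. The union therefore has $d_j$-dimensional content at least $c$. It follows that
$$J(M/\lambda_j,d_j)\ge c2^{-j}\lambda_j^{-\tau(d_j)}=\lambda_j^{-\tau(d_j)-o(1)}.$$
By monotonicity and continuity in $s$, these bounds and the contribution of $g^*$ show that the scaling function is $\tau$.

*The paths.* On $[-1,2]$ the pieces of $g$ use disjoint parts of $L$. By stability, the restriction of $X$ to this interval has the law of $X^*+X^{**}$ with independent summands. Here $X^*$ has kernel $g^*$, and
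$$X^{**}_t=\sum_m\xi_m\phi_{j_m,b_m,b_m'}(t-T_m),$$
where $(T_m,\xi_m)$ are the jumps of a copy of $L$ and the labels are independent with law $(\pi_q)$.

Grouping by $j_m$ gives
$$X^{**}=\sum_jX_j,\qquad X_j(t)=\lambda_j^{-\alpha_j}\operatorname{Re}\big(e^{\mathrm i\lambda_jt}Z_j(t)\big),\qquad Z_j=Y_j-Y_j',$$
with
$$Y_j(t)=\sum_{m:\,j_m=j}\xi_me^{-\mathrm i\lambda_jT_m}\sum_ib_{m,i}\,\psi\Big(\frac{t-T_m-i/n_j}{\ell_j}\Big)$$
and $Y_j'$ defined from the signs $b'_{m,i}$.

Condition on $(T_m,\xi_m,j_m)_m$. Constants may now depend on these variables. The processes $Y_j$ and $Y_j'$ are independent, identically distributed Rademacher series, and $\sum_{|T_m|\le3}\xi_m^2<\infty$.

By the Khintchine and Sobolev inequalities, each moment of the $C^k[-1,1]$ norm of $Y_j(t+\ell_j\,\cdot)$ is bounded uniformly in $j$ and $t\in[-1,2]$. The Borel–Cantelli lemma gives, for large $j$,
$$|Z_j^{(i)}|\le\lambda_j^\eta\ell_j^{-i}\quad\text{on }[-1,2],\qquad0\le i\le k.\tag{3.12}$$
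In particular $|X_j|\le\lambda_j^{2\eta-H}$ and $|X_j'|\le C\lambda_j^{1+2\eta-H}$. Since $H>2\eta$, the paths are Hölder and (S) holds.

*The exceptional point.* For fixed $t$, the variable $Y_j(t)$ lies in a disc of radius $C$ with probability at least $1/2$. Divide the disc into at most $C\lambda_j^{4\eta}$ cells of diameter $\lambda_j^{-2\eta}$. The Cauchy–Schwarz inequality bounds from below the probability that $Y_j(t)$ and $Y_j'(t)$ fall in the same cell, and gives
$$\mathbb P\big(|Z_j(t)|\le\lambda_j^{-2\eta}\big)\ge c\lambda_j^{-4\eta}.$$

These events are independent for distinct $t\in\ell_j\mathbb Z$, because they involve disjoint sets of signs. Hence, for large $j$, every run of $\lceil\lambda_j^{5\eta}\rceil$ consecutive points of $\ell_j\mathbb Z\cap[0,1]$ contains a point where $|Z_j|\le\lambda_j^{-2\eta}$.

Put $r_j=\lambda_j^{-\delta-3\eta}$. Since $\ell_{j+1}\lambda_{j+1}^{5\eta}=o(r_j)$, we can select such points $t_j$ successively and measurably, so that they converge to some $t\in(0,1)$ with $|t-t_j|\le r_j/2$ for large $j$.

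By (3.12) and $\delta+3\eta<1$, we have $|Z_j^{(i)}|\le2\lambda_j^{i-2\eta}$ for $i\le k$ within distance $r_j$ of $t_j$. Therefore
$$O_\rho X_j(t)\le\begin{cases}C\lambda_j^{-H-\eta}\min(1,\lambda_j\rho)^k,&\rho\le r_j/2,\\[2pt] C\lambda_j^{-H+2\eta},&r_j/2<\rho\le1.\end{cases}$$

By (3.11) there is $h\in(H,\min(H+\eta,k))$ with $(\delta+3\eta)h<H-2\eta$. Both bounds are then at most $C\lambda_j^{-\epsilon}\rho^h$ for some $\epsilon>0$. The finitely many remaining $X_j$ are smooth, so summation gives $h_{X^{**}}(t)\ge h>H$.

Finally, $t$ is independent of $X^*$, and hence $h_{X^*}(t)=\tau^*(1)/\beta>H$ almost surely. Thus $h_X(t)>H$. ∎
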